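\documentclass[reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{{\mathrm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\tr}{tr}

\title{Maximal low-dimensional sections of Gaussian cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The central sections of the cube $B^n_\infty=[-1,1]^n$ of largest volume are boxes spanned by diagonals of coordinate blocks. We ask whether this persists for the density generated by $e^{-b\|x\|^2}$ when the dimension $k$ of the section is fixed and $n$ is large. For every $k\geq2$, every $n\geq n_0(k)$ and every $b>0$, we determine the shape of the maximal $k$-dimensional central sections. If $r$ is the remainder of $n$ modulo $k$, then the maximizer jumps exactly $r$ times as $b$ grows, at values of order $\sqrt{(\log n)/n}$ which we find asymptotically. After the first jump the section is no longer a box, but a linear image of a $k$-cube truncated by a diagonal slab.
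\end{abstract}

\maketitle

\section{Introduction and results}

For $b>0$, let $\gamma_n[b]$ be the probability measure on $B^n_\infty=[-1,1]^n$ with density $Z_b^{-n}e^{-b\|x\|^2}$, where $\|\cdot\|$ is the Euclidean norm and $Z_b=\int_{-1}^1e^{-bt^2}\,\dx t$. The induced measure of the section by a $k$-dimensional linear subspace $E\subset\R^n$ is
\[
A(E,\gamma_n[b])=Z_b^{-n}\int_{B^n_\infty\cap E}e^{-b\|x\|^2}\,\dx x
=Z_b^{-n}\left(\frac\pi b\right)^{k/2}\bigl(1-Q(E,b)\bigr).
\]
Here $Q(E,b)$ is the probability that a Gaussian vector in $E$ with density proportional to $e^{-b\|x\|^2}$ misses the cube. We call $E$ \emph{maximal} if it maximizes $A$, that is, minimizes $Q$, for the given $n$, $k$ and $b$. Subspaces that differ by permutations and sign changes of the coordinates are identified. We always write
\[
n=km+r,\qquad 0\leq r<k,\qquad q=k-r,\qquad N=n/k .
\]

For the Lebesgue measure, Ball \cite{B86,B89} found the maximal volume when $k\geq n/2$ or $k$ divides $n$, and Ivanov and Tsiutsiurupa \cite{IT21} settled the case $k=2$. Vu \cite{Vu26} recently proved that for all $n$ and $k$ the only maximal section is the box spanned by the diagonals of $q$ coordinate blocks of size $m$ and $r$ blocks of size $m+1$.

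In the Gaussian case, Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN05} proved that
\begin{equation}\label{eq:BGMN}
1-Q(E,b)\leq\erf\bigl(\sqrt{bn/k}\bigr)^k,
\end{equation}
and the same box attains this bound if $k$ divides $n$. Hyperplane sections were studied by Zvavitch \cite{Z08} and by K\"onig and Koldobsky \cite{KK13}, who showed that Ball's hyperplane is not maximal for large $b$; see the survey \cite{NT23}. Paatur \cite{Pa26} studies divisibility effects in a related problem on Gaussian maxima of tight frames. We know of no earlier determination of the maximal subspaces with $2\leq k\leq n-2$ and $r\neq0$.

Fodor and Gonz\'alez Merino \cite{FG25} fixed $b$ and computed the limit, as $n\to\infty$, of the measure of the hyperplane section orthogonal to a main diagonal. They observed that for $b\to0$ one recovers Hensley's constant \cite{H79}, so that the two limits commute. We ask the corresponding question about the shape of maximal sections of a fixed dimension. \emph{If $b$ is fixed, and as small as we like, are these sections still the diagonal boxes of the Lebesgue case when $n\to\infty$?} The answer is negative unless $k$ divides $n$, and we describe what replaces the boxes for every $b$.

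Let $x^{[j]}$ stand for the number $x$ repeated $j$ times. For $0\leq s\leq r$ and $\tau>0$, let $E_s(\tau)$ be the subspace of all vectors
\[
\Bigl(x_1^{[m]},\dots,x_{q+s}^{[m]},\ x_{q+s+1}^{[m+1]},\dots,x_k^{[m+1]},\ \bigl(\tau(x_1+\dots+x_{q+s})\bigr)^{[s]}\Bigr),\qquad x\in\R^k .
\]
We call $s$ its \emph{type}. The subspace $E_0=E_0(\tau)$ gives the box above. For $s\geq1$ the section is a linear image of
\[
\{x\in B^k_\infty\colon |x_1+\dots+x_{q+s}|\leq1/\tau\},
\]
which has $2k+2$ facets if $\tau>1/(q+s)$. For $n=k+1$, the subspace $E_1(1)$ gives the central diagonal section of \cite{FG25}. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $k\geq2$ there is an $n_0(k)$ such that for each $n\geq n_0(k)$ there are numbers $0=b_0<b_1<\dots<b_r<b_{r+1}=\infty$ with the following properties.
\begin{enumerate}
\item If $b_s<b<b_{s+1}$, then there is exactly one maximal $k$-dimensional subspace, and it has the form $E_s(\tau)$.
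\item If $b=b_s$ with $1\leq s\leq r$, then there are exactly two, of types $s-1$ and $s$.
\item As $n\to\infty$ with $1\leq s\leq r<k$ fixed,
\begin{equation}\label{eq:bs}
b_s\sim\frac1q\sqrt{2k(q+s)(q+s-1)\,\frac{\log n}{n}},
\end{equation}
and the parameter $\tau$ of a maximal subspace of type $s$ tends to $1/\sqrt{q+s}$, uniformly in $b$.
\end{enumerate}
\end{theorem}

For example, if $n$ is odd and large, then the maximal planar section is a rectangle below $b_1\sim\sqrt{8(\log n)/n}$ and a hexagon above it. In general, let $r\geq1$ and rescale the maximal section by $\sqrt{k/n}$. Letting first $b\to0$ and then $n\to\infty$ gives $B^k_\infty$. Letting first $n\to\infty$ gives, for every $b>0$, the body
\[
\{x\in B^k_\infty\colon|x_1+\dots+x_k|\leq\sqrt k\},
\]
a cube with two opposite corners cut off by hyperplanes tangent to its inscribed ball.

We also find the asymptotic size of the gap in \eqref{eq:BGMN}. Put $\erfc=1-\erf$.

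\begin{theorem}\label{thm:value}
Let $b>0$ and $1\leq r<k$ be fixed. As $n=km+r\to\infty$,
\[
\min_EQ(E,b)=k\erfc\bigl(\sqrt{bn/k}\bigr)\left(1+\frac rn\log\frac{en}{kr}+o\Bigl(\frac1n\Bigr)\right).
\]
\end{theorem}

For the box $E_0$, the factor in parentheses is replaced by one that tends to $e^{br/k}(q+re^{-b})/k>1$. The number $n_0(k)$ comes from a compactness argument and is not explicit. For large $b$ it can be replaced by an explicit condition.

\begin{theorem}\label{thm:largeb}
For every $k\geq2$ there is a $b(k)$ with the following property. If $b\geq b(k)$ and $1\leq r\leq m$, then there is exactly one maximal $k$-dimensional subspace, and it has the form $E_r(\tau)$. This covers every $n>k^2-k$ not divisible by $k$.
\end{theorem}

The proof is arranged as follows. In Section~\ref{sec:frames} we describe a section by a tight frame and show that nearby frame vectors of a maximal section must coincide. Section~\ref{sec:compact} treats bounded $bn$. In Section~\ref{sec:tail} we collect tail estimates, which are used in Section~\ref{sec:large} to treat $bn\to\infty$. There the unequal block sizes increase $Q$ by a relative amount of order $b^2$, while each coordinate taken out of the blocks costs about $(\log n)/n$. This competition produces \eqref{eq:bs}. The three theorems are deduced in Section~\ref{sec:proofs}.

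\section{The frame of a maximal section}\label{sec:frames}

Let $\gamma$ be the standard Gaussian measure on $\R^k$, and let $\varphi$ be the standard normal density on $\R$. Let $\sigma$ be $(k-1)$-dimensional Hausdorff measure weighted by the density of $\gamma$. Put
\[
h=\sqrt{2bN}.
\]
We can write $E=\{(\ip y{w_i})_{i=1}^n\colon y\in\R^k\}$, where the \emph{frame} $w_1,\dots,w_n\in\R^k$ satisfies
\begin{equation}\label{eq:frame}
\sum_{i=1}^nw_iw_i^{\mathsf T}=NI .
\end{equation}
Then $Q=Q(E,b)=\gamma(K^c)$, where $K=\{y\colon|\ip y{w_i}|\leq h\text{ for all }i\}$. By \eqref{eq:frame}, $\|y\|\leq\sqrt k\,h$ on $K$. If the sum in \eqref{eq:frame} is instead $NM$ with $M$ positive definite, then a change of variables gives
\begin{equation}\label{eq:M}
1-Q=\sqrt{\det M}\int_Ke^{-\ip{(M-I)y}{y}/2}\,\dx\gamma(y).
\end{equation}
For fixed $K$, the derivative of \eqref{eq:M} at $M=I$ in the direction $H$ is $\frac12\tr(TH)$, where
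\[
T=\int_K(I-yy^{\mathsf T})\,\dx\gamma=\int_{K^c}(yy^{\mathsf T}-I)\,\dx\gamma .
\]
The matrix $T$ is positive definite. Indeed, a one-dimensional marginal of $\gamma|_K$ has density $g\varphi$ with $g$ even, log-concave and not constant, and $\int(1-t^2)g\varphi=\int(1-t^2)(g-g(1))\varphi>0$.

Let $W$ be the set $\{\pm w_1,\dots,\pm w_n\}$. For $w\neq0$, put
\[
\hat w=w/\|w\|,\qquad h_w=h/\|w\|,\qquad y_w=h_w\hat w,\qquad F_w=\{y\in K\colon\ip yw=h\}.
\]
The hyperplane $\ip yw=h$ has $\sigma$-measure $\varphi(h_w)$, and $y_w$ is its point nearest to the origin. The \emph{multiplicity} $m_w$ is the number of indices $i$ with $w_i=\pm w$.

The next lemma is a Gaussian version of the first-order conditions of Ivanov and Tsiutsiurupa \cite{IT21}. Later we also replace one frame vector by a copy of another, as is done in \cite{IT21,Vu26}.

\begin{lemma}\label{lem:first}
Let $E$ be maximal and $w\in W$. Then $w\neq0$, and the measure and the $\sigma$-centroid $\bar y_w$ of $F_w$ are
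\begin{equation}\label{eq:facet}
\sigma(F_w)=\frac{m_w\|w\|}{2Nh}\ip{Tw}w,\qquad \bar y_w=\frac{hTw}{\ip{Tw}w}.
\end{equation}
Moreover, for all $v\in W$,
\begin{equation}\label{eq:pair}
0\leq\ip{Tw}{w-v}\leq\ip{T(w-v)}{w-v}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing a zero vector by a short nonzero one preserves $K$ and increases \eqref{eq:M}. So $w\ne0$. Now move all copies of $\pm w$ together. The hyperplanes $\ip yw=\pm h$ differ from those of the other vectors, so \eqref{eq:M} is differentiable in $w$, with gradient
\[
\frac{m_w}NTw-\frac2{\|w\|}\int_{F_w}y\,\dx\sigma .
\]
This vanishes. Taking the inner product with $w$ gives $\sigma(F_w)$, and then $\bar y_w$. Since $\bar y_w\in K$, we have $\ip{\bar y_w}v\leq h$, which is the first inequality in \eqref{eq:pair}. The second one is the first with $v$ and $w$ interchanged.
\end{proof}

From now on, $k\geq2$ is fixed and we consider a sequence of triples $(n,b,E)$ with $E$ maximal. Asymptotic notation refers to this sequence, and assertions are meant for all but finitely many terms. The positive constants $c$ and $C$ do not depend on the term and may change from line to line. We pass to subsequences freely; in particular, $r$ is constant. An estimate proved for an arbitrary choice of a vector in each term holds uniformly in that choice.

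\begin{lemma}\label{lem:merge}
Let $\rho=\min\{1,h\}$ and suppose that $\|T\|\,\|T^{-1}\|=O(1)$. Let $a\in J\subset W$, where $\|a\|\to1$, the diameter of $J$ is $o(1/(1+h))$, and
\begin{equation}\label{eq:mass}
\sum_{w\in J}\sigma(F_w)\geq c\rho^{k-1}\max_{w\in J}\varphi(h_w).
\end{equation}
Then $J=\{a\}$.
\end{lemma}

\begin{proof}
Suppose that the diameter $D$ is positive and is attained by $v,v'\in J$. Let $\xi=(v-v')/D$, and let $\mu$ be the normalized restriction of $\sigma$ to $F=\bigcup_{w\in J}F_w$. On $K$ we have
\[
|\ip y{v-v'}|\leq(h-\ip yv)+(h-\ip y{v'}).
\]
By Lemma~\ref{lem:first}, the mean of $h-\ip yv$ over $F_w$ is $h\ip{Tw}{w-v}/\ip{Tw}w\leq ChD^2$ for $w\in J$, and likewise for $v'$. Hence
\begin{equation}\label{eq:thin}
\int|\ip y\xi|\,\dx\mu\leq ChD=o(\rho).
\end{equation}

The set $F$ lies on the graph $\{x+g(x)\hat a\colon x\in a^\perp\}$ of the $O(D)$-Lipschitz function
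\begin{equation}\label{eq:graph}
g(x)=\min_{w\in J}\frac{h-\ip xw}{\ip{\hat a}w}.
\end{equation}
At $y=x+g(x)\hat a\in F_w$ the Gaussian density is a constant multiple of $\varphi(h_w)e^{-\|y-y_w\|^2/2}$, and $\|y-y_w\|\geq\|x\|-O(hD)$. Also, $\|x\|\leq\sqrt k\,\rho$ if $h\leq1$. So by \eqref{eq:mass}, the projection of $\mu$ to $a^\perp$ has density at most $C\rho^{1-k}e^{-\|x\|^2/(4\rho^2)}$.

By \eqref{eq:pair}, $|\ip{Tv}\xi|\leq D\|T\|$, whereas $\ip{Tv}{\hat a}\geq c\|T\|$. Thus the projection $\xi'$ of $\xi$ to $a^\perp$ has length bounded away from zero. Consequently, $x\mapsto\ip{x+g(x)\hat a}\xi$ has slope at least $c$ on every line in the direction $\xi'$. Fubini's theorem gives $\mu(|\ip y\xi|\leq\varepsilon\rho)\leq C\varepsilon$ for all $\varepsilon>0$, contrary to \eqref{eq:thin}.
\end{proof}

\begin{lemma}\label{lem:box}
If $E$ is maximal and $W$ consists of $k$ pairs $\pm a_l$, then $E=E_0$.
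\end{lemma}

\begin{proof}
Let $m_l$ be the multiplicities. By \eqref{eq:frame}, the $a_l$ are orthogonal and $\|a_l\|^2=N/m_l$. So $\gamma(K)=\prod_l\erf\sqrt{bm_l}$. As $\log\erf\sqrt x$ is strictly concave, the $m_l$ differ by at most one.
\end{proof}

\section{The compact range}\label{sec:compact}

\begin{theorem}\label{thm:compact}
If $n\to\infty$ and $h$ is bounded, then $E=E_0$.
\end{theorem}

We begin as in the proof of \eqref{eq:BGMN}, with Ball's form \cite{B89} of the Brascamp--Lieb inequality. If $\xi_j$ are unit vectors, $c_j>0$, $\sum_jc_j\xi_j\xi_j^{\mathsf T}=I$, and $f_j\geq0$ are integrable, then
\[
\int_{\R^k}\prod_jf_j(\ip y{\xi_j})^{c_j}\,\dx y\leq\prod_j\Bigl(\int_\R f_j\Bigr)^{c_j}.
\]
If equality holds and the $f_j$ have compact supports and positive integrals, then any two of the $\xi_j$ are parallel or orthogonal. This is part of Barthe's description of the equality cases \cite{Ba98}; see also \cite{Va08}.

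\begin{proof}[Proof of Theorem~\ref{thm:compact}]
We may assume that $h\to h_0\geq0$. Let $P=K/h$ and
\[
G(x)=\int_{-\sqrt x}^{\sqrt x}e^{-h_0^2t^2/2}\,\dx t .
\]
The function $\log G$ is strictly increasing and strictly concave. Comparison with $E_0$ gives $\int_Pe^{-h^2\|y\|^2/2}\,\dx y\geq G(1)^k-o(1)$. The symmetric convex bodies $P$ are uniformly bounded, so they contain a fixed ball about the origin, and the $w_i$ are bounded. Thus we may assume that $P\to P_0$ and that $\frac1n\sum_i\delta_{w_i}$ converges weakly to a measure $\nu$. It is supported in the polar of $P_0$, and $\int ww^{\mathsf T}\dx\nu=I/k$.

By Carath\'eodory's theorem, $I=k\sum_j\alpha_ju_ju_j^{\mathsf T}$ for finitely many nonzero $u_j$ in the support of $\nu$, with $\alpha_j>0$ and $\sum_j\alpha_j\leq1$. Take $\xi_j=\hat u_j$ and $c_j=k\alpha_j\|u_j\|^2$, so that $\sum_jc_j=k$. Let $f_j$ be the restriction of $e^{-h_0^2t^2/2}$ to $|t|\leq1/\|u_j\|$. The Brascamp--Lieb and Jensen inequalities give
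\[
G(1)^k\leq\int_{P_0}e^{-h_0^2\|y\|^2/2}\,\dx y\leq\prod_jG(\|u_j\|^{-2})^{c_j}\leq G\Bigl(\sum_j\alpha_j\Bigr)^k\leq G(1)^k .
\]
Equality holds throughout. So the $u_j$ are unit vectors, any two of them are parallel or orthogonal, and $P_0=B^k_\infty$ in a suitable orthonormal basis $e_1,\dots,e_k$. As $\nu$ is supported in the cross-polytope and $\int\|w\|^2\dx\nu=1$, it gives mass $1/k$ to each pair $\pm e_l$. Moreover,
\[
h^{-k}T\to(2\pi)^{-k/2}\,2e^{-h_0^2/2}G(1)^{k-1}I .
\]

Choose $v\in W$ with $\|v\|\to1$, and replace any one frame vector $w$ by $v$. This does not shrink $K$. By \eqref{eq:M} and maximality,
\[
\frac1{2N}\bigl(\ip{Tv}v-\ip{Tw}w\bigr)\leq Ch^kN^{-2}.
\]
Hence $\|w\|\geq1-o(1)$. All limit points of frame vectors lie in the cross-polytope, so every $w\in W$ is within $o(1)$ of some $\pm e_l$. The vectors of $W$ near $e_l$ have total multiplicity $N+o(n)$, and by \eqref{eq:facet} their facets have total measure at least $ch^{k-1}$. They coincide by Lemma~\ref{lem:merge}, and Lemma~\ref{lem:box} applies.
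\end{proof}

\section{The tail estimates}\label{sec:tail}

In this section $h\to\infty$. Let $S_w=\{y\colon|\ip yw|>h\}$ and
\begin{gather*}
\psi(t)=\erfc\bigl(h/\sqrt{2t}\bigr),\qquad p=\psi(1),\qquad\lambda=\psi'(1)/p,\\
z_w=\lambda(\|w\|^2-1),\qquad\Lambda(z)=\psi(1+z/\lambda)/p,
\end{gather*}
with $\psi(0)=0$. Then $\gamma(S_w)=p\Lambda(z_w)$, and $\sum_iz_{w_i}=0$ by \eqref{eq:frame}. With $x=h/\sqrt t$ we have $t\psi'(t)=x\varphi(x)$. For $0<t\leq2$, the expansion of Mills' ratio and a differentiation give
\begin{equation}\label{eq:mills}
\frac{t\psi'(t)}{\psi(t)}=\frac{h^2}{2t}+\frac12-\frac t{h^2}+O(h^{-4}),\qquad
\frac{\psi''(t)}{\psi'(t)}=\frac{h^2-3t}{2t^2}.
\end{equation}
In particular, $\lambda\sim h^2/2=bN$ and $hp\sim2\varphi(h)$. The function $\Lambda$ is increasing, and it is log-concave because $\erfc$ is decreasing and log-concave. It is convex on $[-\lambda,\lambda]$, and $\Lambda(0)=\Lambda'(0)=1$. Therefore $1+z\leq\Lambda(z)\leq e^z$ on that interval. By \eqref{eq:mills},
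\begin{equation}\label{eq:Lambda}
\Lambda''(z)\sim\Lambda'(z)\sim\Lambda(z)=e^{(1+o(1))z}\qquad\text{if }z=o(h^2),
\end{equation}
and $\varphi(h_w)\sim\varphi(h)\Lambda(z_w)$ if $\|w\|\to1$. Finally, for fixed $\varepsilon>0$,
\begin{equation}\label{eq:polar}
\int_{\|y\|>(1+\varepsilon)h}\|y\|^2\,\dx\gamma=O(p^{1+c}),\qquad c=c(\varepsilon)>0.
\end{equation}

Two Gaussian tails separate at angles of order $1/h$, a fact familiar from the work of H\"usler and Reiss \cite{HR89}. We need it in the following form.

\begin{lemma}\label{lem:slabs}
Let $\|v\|,\|w\|\to1$, and let $\theta\in[0,\pi/2]$ be the angle between the lines $\R v$ and $\R w$. For $\theta>0$ put $\delta=(h_v-h_w\cos\theta)/\sin\theta$ and $\delta_-=\max\{-\delta,0\}$.
\begin{enumerate}
\item[(a)] If $\liminf\theta>0$, then $\gamma(S_v\cap S_w)=O(p^{1+c})$.
\item[(b)] If $\liminf h\theta>0$ and $\delta_-=o(h)$, then $\gamma(S_w\setminus S_v)\geq ce^{-\delta_-^2}\gamma(S_w)$.
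\item[(c)] Let $z_v-z_w=O(1)$. The conditional probability $\gamma(S_v\mid S_w)$ tends to $0$ if $h\theta\to\infty$, and it can tend to $1$ only if $h\theta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $S_v\cap S_w$ we have $2\|y\|\cos(\theta/2)\geq h_v+h_w$, so (a) follows from \eqref{eq:polar}.

For the rest, assume that $\ip vw\geq0$ and condition on $\ip yw>h$. Then
\[
\ip y{\hat w}=h_w+X/h,\qquad\ip y{\hat v}=(h_w+X/h)\cos\theta+Y\sin\theta,
\]
where $X\geq0$ converges in law to a standard exponential variable, and $Y$ is standard normal and independent of $X$. The event $\ip yv<-h$ requires $Y<-h_v$. Hence
\[
1-\gamma(S_v\mid S_w)=\mathbb P\bigl(Y\leq\delta-Xh^{-1}\cot\theta\bigr)+O(e^{-ch^2}).
\]
If $h\theta\geq c$, the probability on the right is at least $\frac12\mathbb P(Y\leq-\delta_--C)\geq ce^{-\delta_-^2}$. This gives (b). In (c) we have $h_v-h_w=O(1/h)$, so $\delta=h_w\tan(\theta/2)+O(1/(h\theta))$. The first assertion follows from the last display and the second from (b).
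\end{proof}

Suppose that a frame consists of $m_l\geq1$ copies of $a_l$, $1\leq l\leq k$, and $s$ \emph{extra vectors} $v_1,\dots,v_s$, and that $B=\frac1N\sum_jv_jv_j^{\mathsf T}$ has norm less than one. Then \eqref{eq:frame} holds if and only if
\begin{equation}\label{eq:normal}
a_l=\sqrt{N/m_l}\,(I-B)^{1/2}e_l
\end{equation}
for some orthonormal basis $e_1,\dots,e_k$. In that case
\begin{equation}\label{eq:zl}
z_l:=z_{a_l}=\frac\lambda{m_l}(N-m_l-\beta_l),\qquad\text{where }\beta_l=\sum_{j=1}^s\ip{v_j}{e_l}^2 .
\end{equation}
The subspace $E_s(\tau)$ is obtained with $m_l=m$ for $l\leq q+s$, with $m_l=m+1$ for $l>q+s$, and with
\begin{equation}\label{eq:type}
v_1=\dots=v_s=\sqrt t\,u,\qquad u=\frac{e_1+\dots+e_{q+s}}{\sqrt{q+s}},\qquad\tau^2=\frac{mt}{(q+s)(N-st)}.
\end{equation}
Put
\[
L=\frac{\log n}N,\qquad V_s=q^2\Bigl(\frac1{q+s}-\frac1k\Bigr).
\]

\begin{lemma}\label{lem:upper}
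If $n,h\to\infty$ and $E$ is maximal, then $Q/p\leq k+(r+o(1))L$. If also $b\to0$, then for every $0\leq s\leq r$,
\[
Q/p\leq k+\tfrac12b^2V_s+sL+o(b^2+L).
\]
\end{lemma}

\begin{proof}
Use the competitor \eqref{eq:type} with $t=1-R/\lambda$, where $R=\min\{\lambda,\log n\}$; the value $t=0$ is allowed. The extra vectors contribute at most $p/n$ to $Q$, so $Q/p\leq\sum_le^{z_l}+1/n$. By \eqref{eq:zl},
\[
z_l=\frac\lambda mx_l+\frac{sR}{m(q+s)}\quad(l\leq q+s),\qquad z_l=\frac\lambda{m+1}x_l\quad(l>q+s),
\]
where $x_l=\frac rk-\frac s{q+s}$ and $x_l=\frac rk-1$, respectively. We have $\sum_lx_l=0$ and $\sum_lx_l^2=V_s$. For $s=r$ all $x_l$ vanish, and the first bound follows. If $b\to0$, then $\sum_lz_l\leq sL+o(L)$ and $\sum_lz_l^2=b^2V_s+o(b^2+L)$, which gives the second.
\end{proof}

\section{The noncompact range}\label{sec:large}

Let $\kappa_0=0$, $\kappa_{r+1}=\infty$, and
\[
\kappa_s=\frac1{V_{s-1}-V_s}=\frac{(q+s)(q+s-1)}{q^2},\qquad1\leq s\leq r .
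\]
These numbers increase with $s$.

\begin{theorem}\label{thm:large}
Let $n,h\to\infty$ and $b^2/(2L)\to\kappa\in[0,\infty]$. Along a subsequence, $E=E_s(\tau)$ with a constant $s\leq r$ such that $\kappa_s\leq\kappa\leq\kappa_{s+1}$. If $s\geq1$, then $\tau\to1/\sqrt{q+s}$.
\end{theorem}

The hypotheses of this theorem are in force in the next four lemmas.

\begin{lemma}\label{lem:blocks}
There are $a_1,\dots,a_k\in W$ with multiplicities $m_l\sim N$ such that $z_{a_l}\to0$ and $\ip{a_l}{a_{l'}}\to0$ for $l\neq l'$. Moreover, $Q\sim kp$ and $T=h^2p\,(I+o(1))$. Uniformly in $w\in W$,
\begin{equation}\label{eq:sigma}
\|w\|\to1,\qquad\sigma(F_w)\sim\frac{m_w}N\varphi(h).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:upper}, $p\Lambda(z_w)\leq Q\leq(k+o(1))p$, so $z_w\leq k$ on $W$. Let $f(y)=\frac1N\#\{i\colon y\in S_{w_i}\}$. This function vanishes on $K$, and $f(y)\leq\min\{k,\|y\|^2/h^2\}$ by \eqref{eq:frame}. Thus \eqref{eq:polar} gives $\int(f-1)_+\,\dx\gamma=o(p)$, and
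\[
kp\leq\frac pN\sum_i\Lambda(z_{w_i})=\int f\,\dx\gamma\leq Q+o(p)\leq kp+o(p).
\]
It follows that
\[
Q\sim kp,\qquad\sum_i\bigl(\Lambda(z_{w_i})-1-z_{w_i}\bigr)=o(n),\qquad\int_{K^c}|f-1|\,\dx\gamma=o(p).
\]
The convex function $\Lambda(z)-1-z$ tends pointwise to $e^z-1-z$. So after discarding $o(n)$ indices we have $z_{w_i}\to0$ uniformly. Call the remaining vectors good.

For a good vector $a$,
\[
\sum_i\gamma(S_{w_i}\mid S_a)=\frac N{\gamma(S_a)}\int_{S_a}f\,\dx\gamma=N+o(n).
\]
By Lemma~\ref{lem:slabs}(c), the good vectors at angle more than $h^{-1/2}$ from $\R a$ contribute $o(n)$ to this sum. There are at most $N+o(n)$ other good vectors, because $\sum_i\ip{w_i}a^2=N\|a\|^2$. Hence $N+o(n)$ of them satisfy $\gamma(S_{w_i}\mid S_a)=1-o(1)$. By Lemma~\ref{lem:slabs}(c) again, these lie within $o(1/h)$ of $\pm a$. They account for all but $o(n)$ of $\sum_i\ip{w_i}a^2$, so all but $o(n)$ of the other vectors are asymptotically orthogonal to $a$. Repeating the argument, we get asymptotically orthogonal good vectors $a_1,\dots,a_k$, each with such a cluster.

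By Lemma~\ref{lem:slabs}(a), the sets $S_{a_l}$ partition $K^c$ up to sets of measure $o(p)$. By \eqref{eq:polar}, such sets contribute $o(h^2p)$ to $T$. Since
\begin{equation}\label{eq:Tslab}
\int_{S_a}(yy^{\mathsf T}-I)\,\dx\gamma=2h_a\varphi(h_a)\,\hat a\hat a^{\mathsf T},
\end{equation}
we obtain $T=h^2p\,(I+o(1))$. Now \eqref{eq:facet} gives $\sigma(F_w)\sim m_w\|w\|^3\varphi(h)/N$ on $W$. Lemma~\ref{lem:merge} therefore collapses each cluster to $\pm a_l$, and $m_l\sim N$.

It remains to bound $\|w\|$ from below. If $b\geq c$, then $h^2\geq cn$, and the inequality $\sigma(F_w)\leq\varphi(h_w)$ yields
\[
\tfrac12(h^2-3)(\|w\|^{-2}-1)\leq\log(2N).
\]
So $\|w\|\geq1-o(1)$. If $b\to0$, replace one copy of $w$ by $a_1$, and expand the integral \eqref{eq:M} over $K^c$. As $h^2/N=2b$, maximality gives
\[
\frac{\ip{Ta_1}{a_1}-\ip{Tw}w}{2N}\leq\frac C{N^2}\int_{K^c}(1+\|y\|^4)e^{\|y\|^2/N}\,\dx\gamma\leq\frac{Ch^4p}{N^2},
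\]
where we split the integral at $\|y\|=2h$. Hence $\|w\|^2\geq1-o(1)-Cb$.
\end{proof}

After sign changes, the frame has the form \eqref{eq:normal} with $s=o(n)$ extra vectors $v_j\neq\pm a_l$. Here $a_l=e_l+o(1)$. Put
\[
R_j=-z_{v_j},\qquad\omega=\frac1p\,\gamma\Bigl(K^c\setminus\bigcup_lS_{a_l}\Bigr).
\]
By Lemma~\ref{lem:blocks}, $R_j=o(h^2)$ and $\omega\to0$. The next lemma says that the set $S_{v_j}$ cannot be hidden inside the sets $S_{a_l}$.

\begin{lemma}\label{lem:short}
If $s\geq1$, then $R_j\geq(1-o(1))\log(1/\omega)$ uniformly in $j$. In particular, $\omega=e^{-o(h^2)}$.
\end{lemma}

\begin{proof}
Let $w=v_j$ and $R=R_j$. Among the $\pm a_l$, let $a$ make the smallest angle $\theta$ with $w$. By \eqref{eq:pair},
\[
|\ip w{w-a}|\leq2\|w-a\|^2+o(\|w-a\|).
\]
So if $\theta\to0$, then $w-a$ is asymptotically orthogonal to $w$. In all cases $\|w-a\|=O(\theta)$. Since $z_w\leq k$, the set $J=\{a,w\}$ satisfies \eqref{eq:mass}, and Lemma~\ref{lem:merge} shows that $h\theta\geq c$.

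Consider the map
\[
\Delta(x)=h\left(\frac{Tx}{\ip{Tx}x}-\frac x{\|x\|^2}\right),
\]
which equals $\bar y_x-y_x$ for $x\in W$. By \eqref{eq:sigma}, $F_a$ carries all but a fraction $o(1)$ of the measure of its hyperplane, so $\Delta(a)\to0$. As $T$ is asymptotically scalar, the derivative of $\Delta$ is $o(h)$ on the segment $[a,w]$. Thus $\Delta(w)=o(h\theta)$.

Take $v=a$ in Lemma~\ref{lem:slabs}. Then $\delta_-$ is the distance from $y_w$ to $\{y\colon\ip yw=h,\ \ip ya\leq h\}$. This set contains $\bar y_w$, so $\delta_-=o(h\theta)$. If $\delta<0$, then $h_w(1-\cos\theta)<h_w-h_a$, and therefore $c\leq h^2\theta^2\leq C(R+z_a)$. In either case $\delta_-^2=o(|R|)$. The other lines $\R a_l$ make angles at least $\pi/4-o(1)$ with $w$. Parts (a) and (b) of Lemma~\ref{lem:slabs} now give
\[
\omega\geq ce^{-o(|R|)}\Lambda(-R)-O(p^c)\geq ce^{-(1+o(1))R},
\]
because $R=o(h^2)$. Since $\omega\to0$, the lemma follows.
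\end{proof}

\begin{lemma}\label{lem:count}
We have $s\leq r$. If $s$ is constant, then $\kappa_s\leq\kappa\leq\kappa_{s+1}$, and after relabelling,
\[
m_l=m,\quad\beta_l\to\frac s{q+s}\quad(l\leq q+s),\qquad m_l=m+1,\quad\beta_l\to0\quad(l>q+s).
\]
\end{lemma}

\begin{proof}
We have $\sum_lm_lz_l=\sum_jR_j$, and $N-m_l=m_lz_l/\lambda+\beta_l$ by \eqref{eq:zl}. As $z_l\to0$ and $\beta_l=O(s)$, this gives
\begin{equation}\label{eq:sumz}
\sum_lz_l=\frac1N\sum_jR_j+\frac1N\sum_l(N-m_l)z_l=\frac1N\sum_jR_j+o\Bigl(\sum_lz_l^2+\frac sN\Bigr).
\end{equation}
By Lemma~\ref{lem:slabs}(a) and \eqref{eq:Lambda},
\[
\frac Qp=\sum_l\Lambda(z_l)+\omega+O(p^c)=k+\sum_lz_l+\Bigl(\frac12+o(1)\Bigr)\sum_lz_l^2+\omega+O(p^c).
\]
Let $s\geq1$. Then $p^c=o(\omega)$. Use Lemma~\ref{lem:short} and the inequality $x\log(1/\omega)+\omega\geq x\log(1/x)$ with $x=s/N$. We get
\begin{equation}\label{eq:lower}
\frac Qp-k\geq(1-o(1))\Bigl(\frac12\sum_lz_l^2+\frac sN\log\frac Ns\Bigr).
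\end{equation}
By Lemma~\ref{lem:upper}, $s\log(N/s)\leq(r+o(1))\log n$. The left side increases with $s$ for $s\leq N/e$, so $s\leq r$.

Now let $s\geq0$ be constant. If $s=0$, then $E=E_0$ by Lemma~\ref{lem:box}, and only the bound on $\kappa$ remains to be proved. In that case we may assume that $\kappa>0$, so that $p^c=o(L)$. Put $d_l=m_l-m$ and $V=\sum_l(d_l+\beta_l-r/k)^2$. By \eqref{eq:zl}, $\sum_lz_l^2=(1+o(1))b^2V$. For both $s=0$ and $s\geq1$ we thus have
\begin{equation}\label{eq:lower2}
Q/p-k\geq(1-o(1))\tfrac12b^2V+sL-o(L).
\end{equation}

Let $\alpha=s/(q+s)<1$ and
\[
\chi(d,\beta)=(d+\beta-\alpha)^2-(1-\alpha)^2d,\qquad d\in\mathbb Z,\ \beta\geq0 .
\]
This function is nonnegative. For $d\leq0$ that is clear, and for $d\geq1$ we have $d+\beta-\alpha\geq(1-\alpha)d$. It vanishes only at $(0,\alpha)$ and $(1,0)$, and it tends to infinity at infinity. Since $\sum_ld_l=r-s$ and $\sum_l\beta_l\to s$, expanding the squares gives
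\[
V=V_s+\sum_l\chi(d_l,\beta_l)+o(1).
\]

Compare \eqref{eq:lower2} with Lemma~\ref{lem:upper}. If $\kappa=\infty$, then $V\to0$, so $s=r$ and $V\to V_s$. If $\kappa<\infty$, then $b\to0$, and $\kappa V_s+s\leq\kappa V_j+j$ for all $0\leq j\leq r$. This means that $\kappa_s\leq\kappa\leq\kappa_{s+1}$. For $s\geq1$ it forces $\kappa>0$, and comparison with the competitor of type $s$ gives $V\to V_s$ again. Hence $\chi(d_l,\beta_l)\to0$ for each $l$, which proves the last assertion.
\end{proof}

\begin{lemma}\label{lem:equal}
If $s\geq1$ is constant, then the extra vectors agree up to sign.
\end{lemma}

\begin{proof}
We have $\ip{v_j}{e_l}^2\leq\beta_l\leq s/(q+s)+o(1)$. So the angles between the $v_j$ and the lines $\R a_l$ are bounded away from zero, and
\[
Q=p\sum_l\Lambda(z_l)+\gamma\Bigl(\bigcup_jS_{v_j}\Bigr)+O(p^{1+c}).
\]
Form a competitor by \eqref{eq:normal}, replacing every $v_j$ by $\bar v=\sum_l\sqrt{\beta_l/s}\,e_l$. This preserves the $z_l$, and $z_{\bar v}$ is the mean of the $z_{v_j}$. By maximality and the union bound,
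\[
\gamma\Bigl(\bigcup_jS_{v_j}\Bigr)\leq p\Lambda(z_{\bar v})+O(p^{1+c})=(1+o(1))p\Lambda(z_{\bar v}).
\]
By \eqref{eq:Lambda}, $\max_jz_{v_j}\leq z_{\bar v}+o(1)$. Hence $z_{v_j}-z_{\bar v}\to0$ for all $j$, and then $\gamma(S_{v_j}\mid S_{v_1})\to1$. By Lemma~\ref{lem:slabs}(c), after sign changes the set $J=\{v_1,\dots,v_s\}$ has diameter $o(1/h)$.

Take $a=v_1$ in \eqref{eq:graph}. For $\|x\|\leq1$ we have $g(x)=h_a+o(1/h)$. These points of the graph are within distance $2$ of $y_a$, so they satisfy all the other constraints and lie in $\bigcup_jF_{v_j}$. This verifies \eqref{eq:mass}, and Lemma~\ref{lem:merge} applies.
\end{proof}

The last lemma turns approximate symmetry into exact symmetry. We state it so that it also applies when $n$ is fixed.

\begin{lemma}\label{lem:sym}
Let $h\to\infty$, $n\leq h^4$ and $1\leq s\leq r$. Assume that either $n\to\infty$, or $n$ is constant and $s=r\leq m$. Suppose that the frame of the maximal subspace $E$ has the form \eqref{eq:normal} with the multiplicities of $E_s$, that $z_l=O(1)$, and that $v_1=\dots=v_s=v$, where $v-u\to0$. Then $v=\sqrt t\,u$ for some $t$. Two maximal subspaces of this kind with the same $n$, $b$ and $s$ coincide.
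\end{lemma}

\begin{proof}
We use coordinates in the basis $e_1,\dots,e_k$. Let $U$ be an open ball of radius $o(1)$ about $u$ that contains $v$. The frame \eqref{eq:normal} with $s$ extra vectors equal to $x\in U$ has $Q=\Psi(x)-\Gamma(x)$, where
\[
\Psi(x)=\sum_l\psi\Bigl(\frac{N-sx_l^2}{m_l}\Bigr)+\psi(\|x\|^2)
\]
is the union bound and $\Gamma$ is its error.

We claim that $\nabla\Gamma$ and its Lipschitz constant on $U$ are $O(p^{1+c})$. The $k+1$ vectors $a_1,\dots,a_k,x$ have lengths $1+o(1)$ and bounded first and second derivatives in $x$. The angles between their lines are bounded away from zero, since $q+s\geq2$. The gradient of the error with respect to one of these vectors $w$ is $2\|w\|^{-1}\int y\,\dx\sigma$, taken over the part of the hyperplane $\ip yw=h$ outside $F_w$. Identify the hyperplane with $\R^{k-1}$ by an isometry that depends smoothly on $w$ and sends $y_w$ to $0$. The domain of integration becomes a union of $2k$ half-spaces at distance at least $ch$ from $0$, whose unit normals and distances have derivatives $O(h)$ in $x$. The symmetric difference of two such unions lies in the union of the symmetric differences of corresponding half-spaces. So the integral and its Lipschitz constant are at most $h^{C}p^{1+o(1)}e^{-ch^2}$. This proves the claim. The same description shows that
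\begin{equation}\label{eq:full}
\sigma(F_w)=\varphi(h_w)+O(p^{1+c}).
\end{equation}

Both $U$ and $\Gamma$ are invariant under permutations of the first $q+s$ coordinates and sign changes of the others. Hence
\begin{align*}
|\partial_l\Gamma-\partial_1\Gamma|&\leq Cp^{1+c}|x_l-x_1|&&(l\leq q+s),\\
|\partial_l\Gamma|&\leq Cp^{1+c}|x_l|&&(l>q+s).
\end{align*}
At the stationary point $x=v$ we have
\[
2x_l\bigl(\psi'(\|x\|^2)-g_l\bigr)=\partial_l\Gamma,\qquad\text{where }g_l=\frac{s\lambda p}{m_l}\Lambda'(z_l).
\]
Note that $p^c=o(b^2)$, because $n\leq h^4$.

If $l\leq q+s$, then $x_l,x_1\geq c$, and we get $|g_l-g_1|\leq Cp^{1+c}|x_l-x_1|$. On the other hand, $|g_l-g_1|\geq cb^2p\,|x_l-x_1|$ by \eqref{eq:Lambda} and \eqref{eq:zl}. So $x_l=x_1$.

If $l>q+s$ and $x_l\neq0$, then $g_1-g_l=O(p^{1+c})$. But here $n\to\infty$, $m_1<m_l$ and $z_1-z_l\sim bq/(q+s)$, so that $g_1-g_l\geq cb^2p$. Hence $x_l=0$, and $v=\sqrt t\,u$.

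Finally, the second derivative of $t\mapsto\Psi(\sqrt t\,u)$ is at least $\psi''(t)=p^{1+o(1)}$ for $\sqrt t\,u\in U$. By the claim, $Q$ is strictly convex in $t$ there. Choosing $U$ to contain the extra vectors of both subspaces gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By Lemma~\ref{lem:count}, we may take $s\leq r$ constant, and $\kappa_s\leq\kappa\leq\kappa_{s+1}$. If $s=0$, then $E=E_0$. If $s\geq1$, then $\kappa>0$, so $h^4\geq n$. By Lemmas~\ref{lem:count} and~\ref{lem:equal}, after sign changes of frame vectors and of the $e_l$, all extra vectors equal some $v=u+o(1)$. Lemma~\ref{lem:sym} and \eqref{eq:type} complete the proof.
\end{proof}

For $s\geq1$, write $R=-z_v$. Comparing \eqref{eq:full} with \eqref{eq:sigma}, we also obtain
\begin{equation}\label{eq:R}
\Lambda(-R)\sim s/N,\qquad\text{and hence}\qquad R\sim\log n .
\end{equation}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:value} and~\ref{thm:largeb}}\label{sec:proofs}

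\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every sequence with $n\to\infty$ has a subsequence covered by Theorem~\ref{thm:compact}, where $b^2/L\to0$, or by Theorem~\ref{thm:large}. So for large $n$ and all $b>0$, every maximal subspace is some $E_s(\tau)$, and for $s\geq1$ we have $\tau\to1/\sqrt{q+s}$ uniformly. The multiplicities distinguish different types. By Lemma~\ref{lem:sym}, there is at most one maximal subspace of each type.

Let $\mathcal B_s$ be the set of those $b$ for which type $s$ occurs. By compactness and uniqueness, $\mathcal B_s$ is closed in $(0,\infty)$, and the maximal subspace of type $s$ depends continuously on $b\in\mathcal B_s$. For each $\varepsilon>0$ and large $n$,
\begin{equation}\label{eq:window}
\kappa_s-\varepsilon\leq\frac{b^2}{2L}\leq\kappa_{s+1}+\varepsilon\qquad\text{for all }b\in\mathcal B_s.
\end{equation}
Thus only consecutive sets can meet. By connectedness they do meet, and every point of $\mathcal B_{s-1}\cap\mathcal B_s$ satisfies \eqref{eq:bs}. It remains to show that there is only one such point.

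Let $b\in\mathcal B_{s-1}\cap\mathcal B_s$, and let $E$ be the maximal subspace of type $j\in\{s-1,s\}$. Here $b^2$ has the order $(\log n)/n$ and $h^4$ has the order $n\log n$. Moreover, $z_l=O(b)$ and $\sum_lz_l^2=b^2(V_j+o(1))$. Changing $b$ with $E$ fixed dilates $K$. Summing over one vector $w$ from each pair in $W$, and using \eqref{eq:full}, which also holds for $E_0$, we get
\[
-b\,\partial_bQ=\sum_wh_w\sigma(F_w)=\sum_w\|w\|^2\psi'(\|w\|^2)+O(p^{1+c}).
\]
For $t=1+z/\lambda\to1$, \eqref{eq:mills} gives
\[
\frac{t\psi'(t)}{\psi(t)}=\lambda-z+O\Bigl(\frac{|z|+z^2}{h^2}+\frac1{h^4}\Bigr).
\]
Together with \eqref{eq:R}, this yields
\[
b\,\partial_bQ=-\lambda Q+p\sum_wz_w\Lambda(z_w)+o(pb^2).
\]
By \eqref{eq:sumz}, the vectors $a_l$ contribute $jR/N+b^2V_j+o(b^2)$ to the last sum. The extra vector contributes $-jR/N+o(b^2)$. For $j=0$ the terms with $R$ are absent. Therefore
\[
b\,\partial_bQ(E,b)=-\lambda Q+pb^2\bigl(V_j+o(1)\bigr).
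\]
The two maximal subspaces have the same $Q$, and $V_s<V_{s-1}$. So for large $n$, the derivative $\partial_bQ$ is strictly smaller for type $s$ than for type $s-1$.

Fix such an $n$, and let $Q_*(b)=\min_EQ(E,b)$. If $b'\to b$ within $\mathcal B_j$, with maximal subspaces $E'\to E$ of type $j$, then
\[
Q(E',b')-Q(E',b)\leq Q_*(b')-Q_*(b)\leq Q(E,b')-Q(E,b).
\]
Both bounds equal $(b'-b)(\partial_bQ(E,b)+o(1))$. The upper bound is also valid with the maximal subspace of the other type in place of $E$. Consequently, $b$ is not a limit from the right of points of $\mathcal B_{s-1}$, nor a limit from the left of points of $\mathcal B_s$.

So the compact set $\mathcal B_{s-1}\cap\mathcal B_s$ is finite, and at each of its points the type changes from $s-1$ to $s$. Between two consecutive such points the type would be constant, by connectedness and \eqref{eq:window}. This is impossible. Hence there is exactly one point $b_s$, and the theorem follows.
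\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
For fixed $b$ and large $n$ the maximal subspace has type $r$, and $z_l=rR/(km)$ by \eqref{eq:zl}. By \eqref{eq:mills}, $(\log\Lambda)'(z)=1+O((1+|z|)/h^2)$ for $z=o(h^2)$. Since $h^2$ has order $n$, \eqref{eq:R} gives $R=\log(N/r)+o(1)$. Therefore
\[
\frac Qp=k\Lambda\Bigl(\frac{rR}{km}\Bigr)+\Lambda(-R)+O(p^c)=k+\frac rN\Bigl(\log\frac Nr+1\Bigr)+o\Bigl(\frac1n\Bigr).
\]
This is the assertion, as $p=\erfc\sqrt{bN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:largeb}]
By Theorem~\ref{thm:main}, the numbers $b_r$ are bounded for $n\geq n_0(k)$. So it suffices to fix $n$ and let $h\to\infty$.

If positive integers $\mu_j$ have sum $n$ and $\sum_j\mu_j\zeta_j\geq0$, then the weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:AMGM}
\sum_je^{\zeta_j}\geq\Theta(\mu):=\prod_j(n/\mu_j)^{\mu_j/n}.
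\end{equation}
Equality holds exactly when $\sum_j\mu_j\zeta_j=0$ and $e^{\zeta_j}$ is proportional to $\mu_j$. Let $\mu^*=(m^{[k]},r)$. Take the competitor \eqref{eq:type} with $s=r$ and $t=1-R/\lambda$, where the constant $R$ solves $e^{rR/(km)}/m=e^{-R}/r$. It shows that a maximal subspace has $Q/p\leq\Theta(\mu^*)$.

The numbers $z_{w_i}$ are therefore bounded above. Their sum is zero, so they are bounded. Pass to a subsequence along which all $w_i$ and $z_{w_i}$ converge, and $h$ times the angle between any two lines $\R w_i$ has a limit in $[0,\infty]$. Put two indices in the same class if this limit is finite. By \eqref{eq:frame}, each class has size $\mu_j\leq N$, so $\mu_j\leq m$. Let $\zeta_j$ be the largest limit of $z_{w_i}$ in the $j$th class. By Lemma~\ref{lem:slabs}(c) and \eqref{eq:AMGM},
\[
\Theta(\mu^*)\geq\liminf\frac Qp\geq\sum_je^{\zeta_j}\geq\Theta(\mu)\geq\Theta(\mu^*).
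\]
The last step holds because $r\leq m$, so that $\mu^*$ majorizes every partition of $n$ into parts of size at most $m$. It is strict unless $\mu=\mu^*$ up to order.

Thus equality holds throughout, $\mu=\mu^*$, and $Q/p\to\sum_je^{\zeta_j}$. Within a class, the $z_{w_i}$ have the same limit and the sets $S_{w_i}$ agree up to measure $o(p)$. By Lemma~\ref{lem:slabs}(c), each class has diameter $o(1/h)$ after sign changes. As $e^{\zeta_j}$ is proportional to $\mu_j$, it follows from \eqref{eq:Tslab}, \eqref{eq:polar} and \eqref{eq:frame} that $T/(h^2p)$ tends to a positive multiple of $I$. Then $\sigma(F_w)\geq c\varphi(h)$ by \eqref{eq:facet}, and Lemma~\ref{lem:merge} collapses each class to one vector.

The frame therefore consists of $m$ copies of each of $a_1,\dots,a_k$ and $r$ copies of a vector $v$. Since $r<N$, it has the form \eqref{eq:normal}. As $z_l=O(1)$, \eqref{eq:zl} gives $\ip v{e_l}^2\to1/k$. After sign changes $v-u\to0$, and Lemma~\ref{lem:sym} completes the proof.
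\end{proof}

\end{document}
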